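\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\e}{\epsilon}

\begin{document}

\title{\uppercase{The Effective Dimension of Optimal Allocations for Convex Stochastic Programs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We study a convex stochastic program in $p$ variables whose objective is sampled independently at each design point, with Gaussian noise of variance $\sigma^2$. We ask how fast the probability of a decision worse than $\e$-optimal can decay, over all non-adaptive allocations and decision rules that are consistent for every convex objective. For a smooth program with a nondegenerate solution and small $\e$, the best large deviations rate is $\e^2/(\sigma^2\nu^2)$ up to universal constants. The effective dimension $\nu\in[1,p]$ is explicit, and compares the curvature of the objective with that of the constraints. At a sharp minimum of a Lipschitz objective, a dimension-free rate is attainable for small $\e$. For the smooth programs, $\nu$ also determines the optimal sequential sample size as the error probability tends to zero.

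\section{Introduction}
Let $\X\subset\R^p$ be a known compact convex set with nonempty interior, and consider the stochastic program
\begin{align}
&\text{minimize}\quad f(x):=\E[L(x,\xi)],\label{eq:sp}\\
&\text{subject to}\quad x\in\X,\nonumber
\end{align}
where $f$ is convex and can be evaluated only by simulation.

Jaiswal, Honnappa and Pasupathy~\cite{JHP} study the \textit{sample average approximation} (SAA) of~\eqref{eq:sp} when samples are drawn independently at the points of a grid. A point $x$ receives the fraction $\alpha_x$ of a budget $n$. Following Glynn and Juneja~\cite{GJ}, this linear allocation is chosen, with knowledge of the loss distributions, to maximize the large deviations (LD) rate of a false decision. They take $p=1$, conjecture that their algorithms scale poorly with the dimension even for strictly convex objectives, and propose to look for a dimension-free variant. We ask how much improvement is possible from function values alone:
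\begin{itemize}
\item For a given program, what is the best rate when the grid, the allocation and the decision rule may all be changed?
\item Can a sequential procedure that does not know the program gain the same advantage?
\end{itemize}

These questions differ from those of bandit convex optimization, which concern the worst objective in a class. There the minimax cumulative regret lies between $p^{4/3}\sqrt n$ and $p^{3/2}\sqrt n$, up to logarithms~\cite{RH,BJLR}. Sampling distributions that detect a lower minimum at a cost polynomial in $p$ are constructed in~\cite{BE,Lat}. Closest to our lower bound, Bakhtiari, Lattimore and Szepesv\'ari~\cite{BLS} hide a minimizer in a quadratic and show that the information ratio can be of order $p^2$, up to logarithms. See~\cite{HZ} for related high-probability regret bounds. These worst-case results do not identify the programs that incur the factor $p^2$.

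Instance-dependent bounds are known for univariate convex functions~\cite{CCZ}, for objectives known to be quadratic~\cite{Yu}, and for constrained programs with stochastic gradients~\cite{DR}. For finitely many systems, the optimal sequential sample size is given by a max--min problem~\cite{GK,DK}. We evaluate the analogous max--min problem over all convex alternatives in any dimension. We know of no earlier instance-wise evaluation with sharp dependence on the dimension.

\subsection{Our Contributions}
Suppose that the program is smooth and that its solution is nondegenerate, in the sense of Assumption~\ref{as:reg} below. On the tangent space of the active constraints, let $\kappa_1,\dots,\kappa_k\ge0$ be the eigenvalues of the constraint part of the Lagrangian Hessian, relative to the Hessian of $f$. Define the \textit{effective dimension}
\begin{equation}\label{eq:nu}
\nu:=\min\Big\{t\ge1:\ \sum_{i=1}^k\frac1{1+t\kappa_i}\le t\Big\}.
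\end{equation}
For Gaussian noise and small $\e$, Theorem~\ref{thm:upper} shows that no consistent non-adaptive procedure has LD rate above $C\e^2/(\sigma^2\nu^2)$. Theorem~\ref{thm:lower} gives a linear allocation on a finite grid with rate at least $c\e^2/(\sigma^2\nu^2)$. The constants $c$ and $C$ are universal.

Thus the poor scaling anticipated in~\cite{JHP} occurs at \textit{every} nondegenerate interior minimum, where $\nu=p$, even if the allocation is chosen with full knowledge of $f$. Constraints can remove it. On a polytope only the dimension of the optimal face matters, and on curved sets every order of $\nu^2$ between $1$ and $p^2$ occurs. Theorem~\ref{thm:lower} also gives a dimension-free rate at every sharp minimum of a Lipschitz objective, with no smoothness assumption.

Theorem~\ref{thm:seq} treats sequential procedures that have error probability at most $\delta$ on all convex objectives. On the smooth programs above they need order $\sigma^2\nu^2\e^{-2}\log(1/\delta)$ samples. One procedure, which does not know $f$, attains this order as $\delta\to0$. Throughout, how small $\e$ must be depends on the program, and computation is not counted.

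Section~\ref{sec:prelim} states the assumptions. Section~\ref{sec:ld} proves the limit on the rate, and Section~\ref{sec:ola} constructs the allocation and gives examples. Section~\ref{sec:seq} treats sequential sampling. We close with open problems.

\section{Notations and Preliminaries}\label{sec:prelim}
Let $\G$ be the set of continuous convex functions on $\X$. Call $x\in\X$ \textit{good} for $g\in\G$ if $g(x)-\min_\X g\le\e$, and \textit{bad} otherwise. We write $\|h\|_\mu^2=\int h^2d\mu$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\e\to0$, unless stated otherwise, and may depend on the program. The following sampling model is in force throughout.

\begin{assumption}
When the objective is $g$, each sample at $x$ equals $g(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$ is known.
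\end{assumption}

A \textit{static procedure} specifies, for each $n$, a deterministic list of at most $n$ points to sample and a decision $\hat x_n$ computed from the samples. It is \textit{consistent} if $\PP_g(\hat x_n\text{ is bad for }g)\to0$ for every $g\in\G$. The best rate at $f$ is
\[
J^*(f,\e):=\sup\ \liminf_{n\to\infty}-\frac1n\log\PP_f(\hat x_n\text{ is bad for }f),
\]
where the supremum is over consistent static procedures. As in~\cite{JHP}, the allocation may depend on $f$. Consistency rules out a procedure that simply announces the minimizer of $f$.

\begin{assumption}\label{as:reg}
$\X=\{x:\varphi_1(x)\le0,\dots,\varphi_r(x)\le0\}$, and $f$ and the $\varphi_j$ are convex and twice continuously differentiable on $\R^p$. At the minimizer $x^*$, the matrix $H=\nabla^2f(x^*)$ is positive definite. The gradients of the active constraints, indexed by a possibly empty set $I$, are linearly independent, and
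\[
\nabla f(x^*)+\sum_{j\in I}\lambda_j\nabla\varphi_j(x^*)=0\qquad\text{with every }\lambda_j>0 .
\]
\end{assumption}

Let $T$ be the orthogonal complement of the active gradients, $k=\dim T$, and $\Gamma=\sum_{j\in I}\lambda_j\nabla^2\varphi_j(x^*)$. The numbers $\kappa_i$ in~\eqref{eq:nu} are the eigenvalues of the quadratic form $\Gamma|_T$ relative to $H|_T$.

We always normalize $x^*=0$ and $f(0)=0$. Under Assumption~\ref{as:reg}, a linear change of variables also makes $H$ the identity, $T=\R^k\times\{0\}$ and $\Gamma|_T=\mathrm{diag}(\kappa_i)$. We write points as $(u,v)\in\R^k\times\R^{p-k}$, omitting an empty block. Put
\[
a(x)=\nabla f(0)\cdot x,\qquad b(x)=-\sum_{j\in I}\lambda_j\varphi_j(x),\qquad\theta_i=\frac1{1+\nu\kappa_i}.
\]
On $\X$ we have $0\le a\le f$ and $b\ge0$. From~\eqref{eq:nu},
\begin{equation}\label{eq:theta}
\sum_i\theta_i\le\nu,\qquad\kappa_i\theta_i=\frac{1-\theta_i}\nu,\qquad\sum_i\frac1{1+\kappa_i}\le\nu\sum_i\theta_i\le\nu^2,
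\end{equation}
and the first inequality is an equality if $\nu>1$.

\begin{lemma}\label{lem:local}
Under Assumption~\ref{as:reg}, fix $M>0$ and let $\e\to0$.
\begin{enumerate}
\item[(i)] Uniformly over $y=(u,v)\in\X$ with $f(y)\le M\e$, we have $|u|=O(\sqrt\e)$, $|v|=O(\e)$, and
\[
a(y)=b(y)+\tfrac12\sum_i\kappa_iu_i^2+o(\e),\qquad f(y)=a(y)+\tfrac12|u|^2+o(\e).
\]
\item[(ii)] For fixed $u\in\R^k$ there is a point $y=(\sqrt\e\,u,O(\e))\in\X$ with $b(y)=0$ and $f(y)=O(\e)$.
\item[(iii)] There is a fixed ball $B\subset\R^{p-k}$ such that, for small $\e$, all points $(u,t\e^{3/4}v)$ with $|u|\le M\sqrt\e$, $t\in[1,2]$ and $v\in B$ are interior to $\X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Taylor's theorem and the multiplier equation give
\[
f(y)=a(y)+\tfrac12|y|^2+o(|y|^2),\qquad a(y)=b(y)+\tfrac12y^\top\Gamma y+o(|y|^2)\qquad(y\to0).
\]
The minimizer is unique and $\X$ is compact, so the level sets shrink to $0$. Since $a\ge0$, the first expansion gives $|y|=O(\sqrt\e)$ in (i). The second then gives $b(y)=O(\e)$. The multipliers are positive, so $\varphi_j(y)=O(\e)$, and hence $\nabla\varphi_j(0)\cdot y=O(\e)$, for $j\in I$. Thus $|v|=O(\e)$, and (i) follows.

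For (ii), solve $\varphi_j=0$, $j\in I$, for $v$ by the implicit function theorem. The solution is twice continuously differentiable with zero derivative at the origin.

For (iii), choose a closed ball $B$ on which $\nabla\varphi_j(0)\cdot(0,v)\le-1$ for all $j\in I$. At the stated points $\varphi_j\le-\e^{3/4}+O(\e)<0$ for $j\in I$. The other constraints stay inactive near $0$.
\end{proof}

\section{A Limit on the Large Deviations Rate}\label{sec:ld}
We construct a finite family of convex objectives, none of which shares a good point with $f$. At any fixed design point, a typical member is close to $f$. Hiding a minimizer in a random direction is the idea of~\cite{BLS}. Here its location must also be adapted to the constraints.

Suppose first that $\sum_i\theta_i=\nu$. For $e\in\{\pm1\}^k\times\{0\}\subset\R^p$ let $z_e=(\theta_1e_1,\dots,\theta_ke_k,0)$, so that $e\cdot z_e=\nu$ and $|z_e|^2\le\nu$. Define
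\[
\Delta_e(w)=\big(2+w\cdot z_e-\tfrac12|w|^2\big)_+,\qquad
G_e(x)=\sup_{w\in\R^p}\Big\{w\cdot x-\tfrac12|w|^2-\Delta_e(w)\frac{e\cdot x}\nu\Big\}.
\]
This tilts each tangent plane of $|x|^2/2$ until its value at $z_e$ is at most $-2$. Put $h_e(x)=G_e(x)-|x|^2/2$.

\begin{lemma}\label{lem:model}
The function $G_e$ is finite and convex, $G_e(z_e)\le-2$, and $G_e(x)\ge-2e\cdot x/\nu$. Moreover $h_e(x)=0$ for $|x|>16\sqrt p$. If the signs are independent and uniform, then $\E\,h_e(x)^2\le C/\nu^2$ for every $x\in\R^p$.
\end{lemma}
\begin{proof}
$G_e$ is a supremum of affine functions, and it is finite because $\Delta_e$ is bounded. The bound at $z_e$ follows from $t-(2+t)_+\le-2$. The choice $w=0$ gives the lower bound. Next,
\[
h_e(x)=\sup_w\big\{-\tfrac12|w-x|^2-\Delta_e(w)\,e\cdot x/\nu\big\}.
\]
Let $t=|e\cdot x|/\nu$. If $e\cdot x\ge0$, then $-t\Delta_e(x)\le h_e(x)\le0$. If $e\cdot x<0$, the expression in braces is the maximum of two concave quadratics, maximized at $w=x$ and $w=(x+tz_e)/(1+t)$. Hence
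\[
h_e(x)=\frac t{1+t}\Big(2+2t+x\cdot z_e+\tfrac t2|z_e|^2-\tfrac12|x|^2\Big)_+ .
\]
With $Y=|x\cdot z_e|+3|e\cdot x|$, both cases give
\[
\nu|h_e(x)|\le Y\big(2+Y-\tfrac12|x|^2\big)_+ .
\]
As $\theta_i\le1$, Khintchine's inequality gives $\E Y^8\le C|x|^8$. This proves the moment bound for $|x|\le4$. For $|x|>4$, the right side is at most $Y^2\mathbb I_{\{Y\ge|x|^2/4\}}$. Its square is at most $4^4Y^8/|x|^8$, whose mean is at most $C$. Finally $Y\le4\sqrt p\,|x|$, so the indicator vanishes for $|x|>16\sqrt p$.
\end{proof}

\begin{lemma}\label{lem:alt}
Under Assumption~\ref{as:reg} and for small $\e$, there is a finite family $g_1,\dots,g_m\in\G$ such that every point good for $f$ is bad for every $g_i$, and
\[
\sup_{x\in\X}\ \frac1m\sum_{i=1}^m(g_i(x)-f(x))^2\le\frac{C\e^2}{\nu^2}.
\]
\end{lemma}
\begin{proof}
\textit{Case 1: $\sum_i\theta_i=\nu$.} Put $\tau=32\e$ and $\gamma=1/(10\nu)$, and index the family by signs:
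\[
g_e(x)=f(x)+(1-\gamma)\tau\,h_e(x/\sqrt\tau).
\]
The mean square bound follows from Lemma~\ref{lem:model}. On a fixed ball about $0$ the function $f-(1-\gamma)|x|^2/2$ is convex, and therefore so is $g_e$. Outside the ball of radius $16\sqrt{p\tau}$ we have $g_e=f$. For small $\e$, then, $g_e$ is locally convex on $\R^p$, and so it is convex. For $|x|=O(\sqrt\e)$,
\begin{equation}\label{eq:ge}
g_e(x)=a(x)+\tfrac\gamma2|x|^2+(1-\gamma)\tau\,G_e(x/\sqrt\tau)+o(\e).
\end{equation}

By Lemma~\ref{lem:local}(ii), there is a feasible $y=\sqrt\tau z_e+O(\e)$ with $b(y)=0$. By~\eqref{eq:theta}, $\sum_i\kappa_i\theta_i^2\le1$, so $a(y)\le\tau/2+o(\e)$. Since $G_e$ is continuous, \eqref{eq:ge} gives
\[
\min_\X g_e\le\big(\tfrac12+\tfrac1{20}-\tfrac95\big)\tau+o(\e)=-\tfrac54\tau+o(\e).
\]
Now let $x=(u,v)$ be good for $f$. Lemma~\ref{lem:local}(i) gives $\sum_i(1+\kappa_i)u_i^2\le2\e+o(\e)$. By Cauchy--Schwarz and~\eqref{eq:theta}, $|e\cdot x|\le\nu\sqrt{2\e+o(\e)}$. Hence $G_e(x/\sqrt\tau)\ge-\frac12-o(1)$, and $g_e(x)\ge-\tau/2-o(\e)$. The regret of $x$ under $g_e$ is at least $24\e-o(\e)$.

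\textit{Case 2: $\sum_i\theta_i<\nu$.} Then $\nu=1$. Also $I\ne\emptyset$, since otherwise $\sum_i\theta_i=p\ge1$. Thus $a$ is a nonzero linear function, positive in the interior of $\X$. Take the single function $g=\max\{f,6\e-a\}$, which satisfies $0\le g-f\le6\e$ on $\X$. Points good for $f$ have $a\le\e$ and so $g\ge5\e$. On a fixed segment from $0$ to an interior point, the point with $a=3\e$ has $g=3\e+O(\e^2)$. Points good for $f$ are therefore bad for $g$.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:reg}, for all sufficiently small $\e$,
\[
J^*(f,\e)\le\frac{C\e^2}{\sigma^2\nu^2}.
\]
\end{theorem}
\begin{proof}
Fix a consistent static procedure and let $B_n=\{\hat x_n\text{ is bad for }f\}$. The family in Lemma~\ref{lem:alt} is finite, so consistency gives $\min_i\PP_{g_i}(B_n)\to1$. Let $x_1,x_2,\dots$ be the points sampled with budget $n$. Averaging over $i$ shows that some $i=i(n)$ satisfies
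\[
\mathrm{KL}(\PP_{g_i}\|\PP_f)=\frac1{2\sigma^2}\sum_t(g_i(x_t)-f(x_t))^2\le\frac{Cn\e^2}{\sigma^2\nu^2}.
\]
The data processing inequality gives
\[
\PP_{g_i}(B_n)\log\frac1{\PP_f(B_n)}\le\mathrm{KL}(\PP_{g_i}\|\PP_f)+\log2 .
\]
Divide by $n$ and let $n\to\infty$.
\end{proof}

The proof uses consistency only at $g_1,\dots,g_m$. It therefore covers SAA with any positive linear allocation on any sufficiently fine fixed grid. The conclusions of Lemma~\ref{lem:alt} also survive small uniform perturbations of the $g_i$. So the bound holds even if consistency is required only for smooth, strictly convex objectives. We have not used the rate formula in Theorem~1 of~\cite{JHP}, whose derivation treats comparisons that share a sample mean as independent.

\section{Optimal Linear Allocation Rule}\label{sec:ola}
We now match Theorem~\ref{thm:upper} up to a constant. Fix a countable dense subset $D$ of the interior of $\X$, and a point $x_0\in D$ with $f(x_0)\le\e/4$. Let $\mu$ be a probability measure with compact support in the interior of $\X$, and let $0<\eta\le\e/4$. We say that $\mu$ \textit{certifies at level} $\eta$ if $x_0$ is good for every $g\in\G$ with
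\[
\|g-f\|_\mu\le\eta\qquad\text{and}\qquad g(x_0)\le\e/2 .
\]

The tool is an averaged tangent plane, as in the convex surrogates of~\cite{BLE,LG}. Suppose that $X$ has a density and law $\mu$, and that $q\ge0$ is a bounded random weight with mean one. For $y\in\X$ put
\[
\mathcal L(h)=\E\big[q\{h(X)+\nabla h(X)\cdot(y-X)\}\big].
\]
This is defined for every $h$ that is Lipschitz near the support of $\mu$. Convexity gives $g(y)\ge\mathcal L(g)$ for all $g\in\G$.

The \textit{bump density} on a ball with center $z_0$ and radius $r$ is proportional to $(1-|z-z_0|^2/r^2)_+^4$. It vanishes on the boundary, and its score (the gradient of its logarithm) has a finite fourth moment. Let $\Lambda$ have the bump density on $[1,2]$, with score $\psi_\Lambda$.

\begin{lemma}\label{lem:design}
Under Assumption~\ref{as:reg} and for small $\e$, some $\mu$ certifies at level $c\e/\nu$.
\end{lemma}
\begin{proof}
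Let $Z_1,\dots,Z_k$ have the bump density on $[-\sqrt{11},\sqrt{11}]$, which is symmetric with variance one. Let $V$ have the bump density on the ball $B$ of Lemma~\ref{lem:local}(iii). Take these variables and $\Lambda$ independent, and write $\psi_Z$ and $\psi_V$ for the score vectors. Put $s^2=\e/(200\nu)$, and let $\mu$ be the law of
\begin{equation}\label{eq:design}
X=\Lambda\big(s\sqrt{\theta_1}Z_1,\dots,s\sqrt{\theta_k}Z_k,\ \e^{3/4}V\big).
\end{equation}
Its support is interior to $\X$ for small $\e$.

Set $M=2+400\nu(1+\sum_i\kappa_i)$ and fix $y=(u,v)\in\X$ with $f(y)\le M\e$. All estimates below are uniform in such $y$. Let $\beta_i=u_i/\sqrt{\theta_i}$ and $\Theta=\mathrm{diag}(\theta_i)$. Choose a unit vector $\omega$ with $\omega\cdot\Theta\beta=|\Theta\beta|$, and put $q=(1+\omega\cdot Z)^2/2$. Then $\E q=1$ and $\E[qZ]=\omega$. If $k=0$, take $q=1$.

\textit{Step 1: the value of $\mathcal L(f)$.} Since $|X|$ and $|y|$ are $O(\sqrt\e)$,
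\[
f(X)+\nabla f(X)\cdot(y-X)=a(y)+X\cdot y-\tfrac12|X|^2+o(\e).
\]
The last $p-k$ coordinates contribute $o(\e)$ to $X\cdot y$ and to $|X|^2$. As $1\le\Lambda\le2$, we get
\[
\E[qX\cdot y]\ge s|\Theta\beta|-o(\e),\qquad\tfrac12|X|^2\le22\nu s^2+o(\e).
\]
By~\eqref{eq:theta},
\[
\tfrac12\sum_i\kappa_iu_i^2=\frac1{2\nu}\sum_i(1-\theta_i)\beta_i^2\ge\frac{|\beta-\Theta\beta|^2}{2\nu}\ge s|\beta-\Theta\beta|-\frac{\nu s^2}2 .
\]
Lemma~\ref{lem:local}(i) and the triangle inequality now give, for small $\e$,
\begin{equation}\label{eq:Lf}
\mathcal L(f)\ge b(y)+s|\beta|-\e/8 .
\end{equation}

\textit{Step 2: the norm of $\mathcal L$.} Regard $h(X)$ as a function $\tilde h(\Lambda,Z,V)$. Almost surely,
\[
\nabla h(X)\cdot X=\Lambda\,\partial_\Lambda\tilde h,\qquad
\nabla h(X)\cdot y=\frac{\beta\cdot\nabla_Z\tilde h}{\Lambda s}+\frac{v\cdot\nabla_V\tilde h}{\Lambda\e^{3/4}}.
\]
Integration by parts produces no boundary terms, and yields $\mathcal L(h)=\E[h(X)W]$ with
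\[
W=q(2+\Lambda\psi_\Lambda)-\frac{q\,\beta\cdot\psi_Z+(1+\omega\cdot Z)\,\beta\cdot\omega}{\Lambda s}-\frac{q\,v\cdot\psi_V}{\Lambda\e^{3/4}}.
\]
The $Z_i$ are independent, bounded and centered, so $\E q^4\le C$. The coordinates of $\psi_Z$ are i.i.d.\ and centered, so $\E(\beta\cdot\psi_Z)^4\le C|\beta|^4$. The last term of $W$ has $L^2$ norm $O(\e^{1/4})$, because $|v|=O(\e)$. By Cauchy--Schwarz there is a universal $K\ge1$ such that, for small $\e$,
\begin{equation}\label{eq:Lh}
|\mathcal L(h)|\le K(1+|\beta|/s)\,\|h\|_\mu .
\end{equation}

\textit{Step 3: the certificate.} Let $\eta=s^2/(2K)=\e/(400K\nu)$, and let $g\in\G$ satisfy $\|g-f\|_\mu\le\eta$ and $g(x_0)\le\e/2$. By~\eqref{eq:Lf}, \eqref{eq:Lh} and $|\beta|\ge|u|$,
\[
g(y)\ge\mathcal L(f)+\mathcal L(g-f)\ge b(y)+\tfrac s2|u|-\e/4 .
\]
Thus $g\ge g(x_0)-\e$ on $\{f\le M\e\}$.

Suppose that $f(y)=M\e$. If both $b(y)<\e$ and $s|u|/2<\e$, then $|u|^2<800\nu\e$, and Lemma~\ref{lem:local}(i) gives $f(y)\le(M-1)\e+o(\e)$. This is impossible for small $\e$. Hence $g\ge3\e/4>g(x_0)$ on $\{f=M\e\}$.

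If $f(y)>M\e$, the segment from $x_0$ to $y$ meets $\{f=M\e\}$, and convexity gives $g(y)\ge g(x_0)$. So $x_0$ is good for $g$.
\end{proof}

Two features of~\eqref{eq:design} remove the ambient dimension. First, the common random scale $\Lambda$ allows extrapolation along rays from $x^*$ with a weight of universally bounded variance. Second, the design sits at distance of order $\e^{3/4}$ from the active constraints. This is much larger than the thickness $\e$ of the good set in those directions, so errors in the corresponding slopes hardly matter. It is also much smaller than $\sqrt\e$, so the curvature of $f$ adds negligible bias.

The same mechanism works without smoothness. Say that $f$ has a \textit{sharp minimum} at $0$ if $f(x)\ge a_0|x|$ on $\X$ for some $a_0>0$. This holds for piecewise linear programs with a unique solution; see~\cite{SH} for its role in classical SAA.

\begin{lemma}\label{lem:sharp}
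If $f\in\G$ is Lipschitz and has a sharp minimum, then for small $\e$ some $\mu$ certifies at level $c\e$.
\end{lemma}
\begin{proof}
On the open convex cone $\mathcal K=\bigcup_{t>0}t^{-1}\mathrm{int}\,\X$, let $F(x)=\lim_{t\downarrow0}f(tx)/t$. The convergence is uniform on compact subsets. The function $F$ is convex, Lipschitz and positively homogeneous, and $\nabla F(x)\cdot x=F(x)\ge a_0|x|$ almost everywhere.

For a unit vector $y\in\overline{\mathcal K}$, a bump density $\pi$ supported in $\mathcal K$ close enough to $y$ therefore has $y\cdot\int\pi\nabla F>0$. By compactness there are finitely many such densities $\pi_j$ and some $a_1>0$ for which the vectors $\zeta_j=\int\pi_j\nabla F$ satisfy
\[
\max_j\zeta_j\cdot y\ge a_1|y|\qquad(y\in\overline{\mathcal K}).
\]
Let $\bar\zeta$ be their average. For small $\gamma>0$ we still have $\max_j((1-\gamma)\zeta_j+\gamma\bar\zeta)\cdot y\ge0$ on $\overline{\mathcal K}$. Apply the minimax theorem with $y$ in the intersection of $\overline{\mathcal K}$ and the unit ball. It yields \textit{positive} weights $w_j$, summing to one, with $\sum_jw_j\zeta_j\cdot y\ge0$ on $\overline{\mathcal K}$.

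Draw an index $J$ from these weights and then $V$ from $\pi_J$, independently of $\Lambda$. Let $\mu$ be the law of $X=R\e\Lambda V$, where $R$ is fixed below. For small $\e$ its support is interior to $\X$, and $\|f-F\|_\mu=o(\e)$.

Given $y\in\X\subset\overline{\mathcal K}$, let $j$ maximize $\zeta_j\cdot y$, and put $q=1-w_j+\mathbb I_{\{J=j\}}$. Then $0\le q\le2$, $\E q=1$, and
\[
\mathcal L(F)=(1-w_j)\sum_iw_i\zeta_i\cdot y+w_j\zeta_j\cdot y\ge a_2|y|,\qquad a_2=a_1\min_iw_i .
\]
Integrating by parts given $J$ shows that $\mathcal L(h)=\E[h(X)W]$, where
\[
W=q(2+\Lambda\psi_\Lambda)-\frac{q\,y\cdot\nabla\log\pi_J(V)}{R\e\Lambda}.
\]
The $L^2$ norm of $W$ is at most $K+K'|y|/(R\e)$. Here $K\ge1$ is universal, and $K'>0$ depends only on the $\pi_j$.

Take $R=K'/a_2$ and $\eta=\e/(8K)$. If $\|g-f\|_\mu\le\eta$ and $\e$ is small, then $\|g-F\|_\mu\le2\eta$. Hence, for every $y\in\X$,
\[
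g(y)\ge a_2|y|-\e/4-a_2|y|/4\ge-\e/4 .
\]
If also $g(x_0)\le\e/2$, then $x_0$ is good for $g$.
\end{proof}

It remains to pass to a finite grid. An \textit{allocation} will mean a probability vector $\alpha$ with rational entries on a finite subset of $D$. For a function $h$ on its support, define the \textit{margin}
\[
\rho_\alpha(h,x)=\inf\{\|h-g\|_\alpha:\ g\in\G,\ x\text{ is bad for }g\}.
\]
The margin is $1$-Lipschitz in $h$ for $\|\cdot\|_\alpha$. It is a likelihood ratio statistic of the kind used in~\cite{GK}, and is related to the discrepancy used for screening in~\cite{EPN}.

\begin{lemma}\label{lem:grid}
If $\mu$ certifies at level $\eta$, then some allocation $\alpha$ has $\rho_\alpha(f,x_0)\ge\eta/8$.
\end{lemma}
\begin{proof}
Choose a finite $S\subset D$ whose convex hull contains $x_0$ and the support of $\mu$ in its interior. Obtain $\mu'$ from $\mu$ by moving each point a distance at most $r$ into a finite subset of $D$. Let $\alpha'$ be the equal mixture of $\mu'$, the uniform law on $S$, and the point mass at $x_0$.

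Suppose that $g\in\G$ and $\|g-f\|_{\alpha'}\le\eta/4$. Then $|g(x_0)-f(x_0)|\le\eta/2$, so $g(x_0)\le\e/2$. Also $|g-f|\le\eta\sqrt{|S|}$ on $S$. Convexity bounds $g$ above on $\mathrm{conv}\,S$, and then below, since $x_0$ is an interior point. Thus $g-f$ is Lipschitz on a fixed neighborhood of the support of $\mu$, with a constant independent of $g$ and $r$. For $r$ small enough,
\[
\|g-f\|_\mu\le\|g-f\|_{\mu'}+\eta/2\le\eta ,
\]
and so $x_0$ is good for $g$. Any allocation $\alpha\ge\alpha'/4$ now has the required margin.
\end{proof}

Suppose that $\alpha$ has $d$ support points, that each point $z$ is sampled $\lceil n\alpha_z\rceil$ times, and that $\hat f$ denotes the sample means. Under the objective $g$, the quantity $n\|\hat f-g\|_\alpha^2/\sigma^2$ is at most a $\chi^2_d$ variable. Since $\E e^{\chi_d^2/4}=2^{d/2}$,
\begin{equation}\label{eq:chi}
\PP_g(\|\hat f-g\|_\alpha\ge r)\le2^{d/2}e^{-nr^2/(4\sigma^2)} .
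\end{equation}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:reg}, for all sufficiently small $\e$,
\[
J^*(f,\e)\ge\frac{c\e^2}{\sigma^2\nu^2}.
\]
If instead $f\in\G$ is Lipschitz and has a sharp minimum, the same bound holds with $\nu$ replaced by $1$. In both cases the bound is attained by a procedure that spends all but $o(n)$ samples according to a linear allocation on a fixed finite grid. The procedure depends on $f$ only through that allocation.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:design}--\ref{lem:grid} give an allocation $\alpha$, with $d$ support points, such that $\rho:=\rho_\alpha(f,x_0)\ge c\e/\nu$. Sample according to $\alpha$ as in~\eqref{eq:chi}, with $n-\lceil\sqrt n\rceil-d$ in place of $n$. Also take $\lfloor n^{1/4}\rfloor$ auxiliary samples at each of the first $\lfloor n^{1/4}\rfloor$ points of $D$.

Let $\hat\rho=\sup_{x\in D}\rho_\alpha(\hat f,x)$. This is finite, because every point is bad for one of two fixed, opposite and sufficiently steep linear functions. If $\hat\rho>n^{-1/4}$, return the first $x\in D$ with $\rho_\alpha(\hat f,x)\ge\hat\rho/2$. Otherwise return the SAA minimizer of the auxiliary samples.

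Under any $g\in\G$, a bad decision in the first branch forces $\|\hat f-g\|_\alpha\ge n^{-1/4}/2$. By~\eqref{eq:chi}, the probability of this tends to zero. The auxiliary sample means are uniformly accurate with probability tending to one, and their grids become dense. The procedure is therefore consistent.

Under $f$, suppose that $\|\hat f-f\|_\alpha<\rho/3$. Then $\hat\rho>2\rho/3$, so for large $n$ the first branch returns a point with empirical margin above $\rho/3$. Every point bad for $f$ has empirical margin below $\rho/3$, so the decision is good. By~\eqref{eq:chi}, the rate is at least $\rho^2/(36\sigma^2)$.
\end{proof}

\subsection*{Example 1: Polyhedral Constraints}
If the constraints in Assumption~\ref{as:reg} are affine, then every $\kappa_i$ vanishes and $\nu=\max\{1,k\}$. For instance, suppose that the solution on the simplex $\{x\ge0,\ \sum_ix_i\le1\}$ has $m\ge1$ nonzero coordinates. Then $J^*(f,\e)\asymp\e^2/(\sigma^2m^2)$ for small $\e$, whatever the value of $p$.

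\subsection*{Example 2: Squared Error on a Ball}
Let $\X$ be the unit ball, $p\ge2$, and $f(x)=|x-\bar\xi|^2/2$. If $|\bar\xi|<1$, then $\nu=p$. If $|\bar\xi|=1+\kappa$ with $\kappa>0$, then $k=p-1$ and every $\kappa_i$ equals $\kappa$. For small $\e$,
\[
\frac{\sigma^2J^*(f,\e)}{\e^2}\asymp
\begin{cases}
p^{-2},&0<\kappa\le1/p,\\
\kappa/p,&1/p\le\kappa\le p,\\
1,&\kappa\ge p.
\end{cases}
\]
On the same ball, $f(x)=|x|$ has rate at least $c\e^2/\sigma^2$. This exceeds the best rate for $|x|^2/2$ by a factor of order at least $p^2$.

\section{Sequential Optimization}\label{sec:seq}
The allocation in Theorem~\ref{thm:lower} depends on $f$. A \textit{sequential procedure} chooses design points adaptively, stops after $N$ samples, and returns a decision. Call it $\delta$-\textit{valid} if, for every $g\in\G$, it stops almost surely and returns a bad point with probability at most $\delta$.

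List all pairs $(\alpha^j,x^j)$ consisting of an allocation and a point of $D$. Allow repetitions, so that $\alpha^j$ has at most $j$ support points. Put
\[
r_t^2=4\sigma^22^{-t}\big(\log(1/\delta)+2t\big).
\]
Algorithm~1 estimates the margins from pilot samples and then tests the best pair on fresh samples.

\begin{table}[h]
\caption{Algorithm 1, run for stages $t=1,2,\dots$}
\centering
\begin{tabular}{|c|p{0.78\textwidth}|}
\hline
Step 1 & Take $\lceil2^t/t^2\rceil$ fresh samples at each support point of $\alpha^1,\dots,\alpha^t$, with means $\tilde f$. Choose $j\le t$ to maximize $\rho_{\alpha^j}(\tilde f,x^j)$.\\
Step 2 & Take $\lceil2^t\alpha^j_z\rceil$ fresh samples at each support point $z$ of $\alpha^j$, with means $\hat f$.\\
Step 3 & If $\rho_{\alpha^j}(\hat f,x^j)>r_t$, stop and return $x^j$.\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:seq}
Algorithm~1 is $\delta$-valid. Under Assumption~\ref{as:reg} and for all sufficiently small $\e$, the following hold.
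\begin{enumerate}
\item[(a)] Every $\delta$-valid procedure with $\delta\le1/4$ has $\E_fN\ge c\,\sigma^2\nu^2\e^{-2}\log(1/\delta)$.
\item[(b)] Algorithm~1 has $\displaystyle\limsup_{\delta\to0}\frac{\E_fN}{\log(1/\delta)}\le\frac{C\sigma^2\nu^2}{\e^2}$.
\end{enumerate}
Part (b) also holds, for small $\e$ and with $\nu$ replaced by $1$, if $f$ is Lipschitz with a sharp minimum.
\end{theorem}
\begin{proof}
For (a) we use the usual change of measure, as in~\cite{GK}. Assume $\E_fN<\infty$. The event that the decision is good for $f$ has probability at least $1-\delta$ under $f$. It has probability at most $\delta$ under each $g_i$ of Lemma~\ref{lem:alt}. The chain rule and data processing give
\[
\frac1{2\sigma^2}\E_f\sum_{t=1}^N(f(x_t)-g_i(x_t))^2\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac13\log\frac1\delta .
\]
Averaging over $i$ and applying Lemma~\ref{lem:alt} proves (a).

Now run Algorithm~1 on any $g\in\G$. A bad decision at stage $t$ forces $\|\hat f-g\|_{\alpha^j}>r_t$. By~\eqref{eq:chi}, the total error probability is at most $\sum_t2^{t/2}e^{-2t}\delta\le\delta$.

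We claim that some pair has positive margin at $g$. Choose $x\in D$ with $g(x)<\min g+\e/2$, and suppose that $\rho_\alpha(g,x)=0$ for every allocation. Then there are $h_l\in\G$ that converge to $g$ pointwise on $D$ and for which $x$ is bad. Convex functions that converge on a dense subset of an open convex set converge uniformly on its compact subsets~\cite[Theorem 10.8]{Roc}. So $h_l\to g$ uniformly on $(x+\X)/2$. At the midpoint of $x$ and a minimizer of $h_l$, the value of $h_l$ is below $h_l(x)-\e/2$. In the limit, $\min g\le g(x)-\e/2$, a contradiction.

Let the pair with index $j_0$ have margin $\rho>0$ at $g$. Let $t_0$ be the first $t\ge j_0$ with $r_t\le\rho/4$, and note that $r_t$ is nonincreasing. Consider a stage $t\ge t_0$. If every pilot mean has error below $\rho/4$, the chosen pair has true margin above $\rho/2$. If also $\|\hat f-g\|_{\alpha^j}<\rho/4$, the algorithm stops. The probability of continuing past stage $t$ is therefore at most
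\[
p_t=2t^2\exp\Big(-\frac{2^t\rho^2}{32\sigma^2t^2}\Big)+2^{t/2}\exp\Big(-\frac{2^t\rho^2}{64\sigma^2}\Big).
\]
Stage $t$ uses at most $4\cdot2^t$ samples, so
\[
\E_gN\le8\cdot2^{t_0}+8\sum_{t\ge1}2^tp_t .
\]
The series is finite and does not depend on $\delta$. The algorithm thus stops almost surely, which completes the proof of validity. By the definition of $t_0$,
\[
\limsup_{\delta\to0}\frac{2^{t_0}}{\log(1/\delta)}\le\frac{128\sigma^2}{\rho^2}.
\]
For $g=f$, Lemmas~\ref{lem:design}--\ref{lem:grid} supply a pair with $\rho\ge c\e/\nu$, or with $\rho\ge c\e$ at a sharp minimum. This proves (b).
\end{proof}

Part (b) concerns the coefficient of $\log(1/\delta)$. The cost of finding a suitable allocation is of lower order as $\delta\to0$, but it depends on the program and may be very large. There is therefore no conflict with worst-case lower bounds at fixed confidence, such as those of~\cite{RH}.

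\section{Conclusions and Future Directions}
For smooth nondegenerate convex programs with independent Gaussian sampling and a small tolerance, the best LD rate of a consistent static procedure is of order $\e^2/(\sigma^2\nu^2)$. Writing $d_*=\max\{1,\sum_i(1+\kappa_i)^{-1}\}$, equations~\eqref{eq:nu} and~\eqref{eq:theta} give $d_*\le\nu^2\le d_*^2$. A family of such programs therefore admits a dimension-free rate exactly when $d_*$ stays bounded.

Three questions remain open. First, our constants are not sharp. It would be useful to know whether $J^*(f,\e)/\e^2$ converges, and to identify an exactly optimal allocation.

Second, the design~\eqref{eq:design} relies on positive multipliers. When a multiplier vanishes, the good set is no longer thin in the corresponding direction, and we do not know the right effective dimension.

Third, Algorithm~1 searches over all allocations. A practical version would estimate the active set and the two Hessians, and then sample from~\eqref{eq:design} directly. We do not know whether this can be done with an overhead polynomial in $p$ while remaining valid for every convex objective.

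\end{document}
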